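# Nyquist Length Controls System Order: What an Unconstrained Hankel Factorization Minimizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadipatri et al. (2025) identify low-order linear systems by writing the Hankel matrix as a product $VZ^T$ and penalizing the Frobenius norms of the factors. Their program does not force the product to be Hankel. We ask what it then penalizes, and whether that quantity still controls the order. Over long horizons the penalty tends to the normalized length $\ell(G)$ of the Nyquist plot, which can be smaller than the Hankel nuclear norm by an unbounded factor. Our main theorem shows that this weaker penalty suffices: every system is within a constant times $\ell(G)/(k+1)$, in the $H^\infty$ norm, of a stable system of order at most $k$. The constant does not depend on the numbers of inputs and outputs. This is a dimension-free matrix form of a theorem of Pekarskii, and it applies even when the Hankel singular values are not summable. We also prove the dimension-free endpoint inequality $\sum_j j\sigma_j^2\lesssim\ell(G)^2$ for those singular values.

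**Keywords:** System identification, Hankel factorization, model reduction, rational approximation.

## 1. Introduction

A linear time-invariant system with $n_u$ inputs, $n_y$ outputs and output noise $\zeta_t$ evolves as
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+\zeta_t.\tag{LS}$$
Its order, the least possible state dimension, is the rank of the Hankel matrix of the Markov parameters $h_m=CA^mB$. The nuclear norm of this matrix is the usual convex surrogate for the order (Fazel et al., 2001).

To avoid singular value decompositions, Tadipatri et al. (2025) replace the Hankel matrix by $VZ^T$ and its nuclear norm by $\frac12(\|V\|_F^2+\|Z\|_F^2)$. They treat the two programs as equivalent. However, most products $VZ^T$ are not Hankel, and the factorized program can use this freedom to lower its penalty. *What does it penalize, and does a small penalty still mean that few states suffice?*

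**Contributions.**

1. **The penalty is a length.** Within a factor of three, the penalty is the Nyquist length of a tapered model. For a stable system it converges to the Nyquist length itself (Theorem 1).
2. **Length controls order.** The best $H^\infty$ error at order $k$ is at most an absolute constant times $\ell(G)/(k+1)$ (Theorem 2). This is the main result.
3. **Comparison with the nuclear norm.** We prove an endpoint bound on the Hankel singular values (Theorem 3). We also show that the singular values alone do not explain Theorem 2 (Proposition 1).

**Organization.** §2 states the problem, §3 identifies the penalty, §4 gives the order bounds, and §5 concludes. Proofs and further related works are in the Appendix.

**Notation.** We write $s_j(X)$ for singular values, $\|X\|$ for the operator norm, and $\|X\|_p$ for Schatten (quasi-)norms. Thus $\|X\|_1$ is the nuclear norm. For a matrix function, $\|G\|_\infty$ is the supremum of its operator norm on the boundary. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

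## 2. Problem Formulation

For real blocks $h=(h_0,\dots,h_{2L})$ of size $n_y\times n_u$, let $\mathcal H(h)=(h_{i+j})_{i,j=0}^L$. With a data-fitting loss $\mathcal L$, the first program of Tadipatri et al. (2025) is
$$\min_{V,Z}\ \mathcal L\big(\mathcal H^\dagger(VZ^T)\big)+\frac\lambda2\big(\|V\|_F^2+\|Z\|_F^2\big),\tag{P1}$$
where the number of columns is free. They give a formula for $\mathcal H^\dagger$ only on Hankel matrices, where it inverts $\mathcal H$. We use the Moore–Penrose extension, which averages antidiagonals:
$$\mathcal H^\dagger(X)_m=\frac1{w_m}\sum_{i+j=m}X_{ij},\qquad w_m=\min(m+1,\,2L+1-m).$$
Then (P1) minimizes $\mathcal L(h)+\lambda\Omega_L(h)$, where
$$\Omega_L(h)=\min\{\|X\|_1:\mathcal H^\dagger(X)=h\}\le\|\mathcal H(h)\|_1 .$$

We write transfer functions as $G(z)=D+\sum_{m\ge0}h_mz^{m+1}$, analytic in the unit disk. A *stable system* is a rational $G$ with no poles in the closed disk, and $\deg G$ is its order (McMillan degree). The Hankel operator $\Gamma_G=(h_{i+j})_{i,j\ge0}$ has singular values $\sigma_j(G)$ and nuclear norm $\nu(G)$. Define
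$$\ell(G)=\sup_{\rho<1}\frac1{2\pi}\int_0^{2\pi}\|G'(\rho e^{it})\|_1\,dt,\qquad E_k(G)=\inf_{R\text{ stable},\ \deg R\le k}\|G-R\|_\infty .$$
Thus $2\pi\ell(G)$ is the length of the Nyquist plot $t\mapsto G(e^{it})$, measured in the nuclear norm. Our goal is to relate $\Omega_L$, $\ell$ and $E_k$.

## 3. The penalty of the factorized program

Associate with $h$ the tapered model
$$G_h(z)=\sum_{m=0}^{2L}\frac{w_m}{m+1}\,h_mz^{m+1}.$$
Its first $L+1$ Markov parameters are $h_0,\dots,h_L$.

**Theorem 1.**

1. *For every $h$, we have $\ell(G_h)\le\Omega_L(h)\le3\,\ell(G_h)$.*
2. *If $h_0,h_1,\dots$ are the Markov parameters of a real stable system $G$, then $\Omega_L(h_0,\dots,h_{2L})\to\ell(G)$ as $L\to\infty$.*
3. *Every pair $(V,Z)$ can be replaced by a pair with at most $n_y+n_u$ columns that has the same $h$ and the same penalty.*

**Remarks.** By Statement 3, the number of columns in a solution of (P1) does not measure the order of the fitted model. For a scalar system of any order, two columns suffice. If $\mathcal H^\dagger$ is instead read as the Euclidean adjoint, which sums antidiagonals, Statements 1 and 3 hold with $w_m$ replaced by $1$.

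**Proof Strategy.** Read the block rows of $V$ and $Z$ as polynomial coefficients. The constraint becomes $V(z)Z(z)^T=G_h'(z)$, and classical factorization arguments apply (Appendix A).

## 4. Order bounds from the Nyquist length

We now show that the Nyquist length is enough to guarantee a small model.

**Theorem 2.** *For all $n_y,n_u$, every $n_y\times n_u$ transfer function $G$ with $\ell(G)<\infty$, and every $k\ge0$,*
$$E_k(G)\lesssim\frac{\ell(G)}{k+1}.$$
*If $G$ has real coefficients, the approximant can be chosen real.*

**Corollary 1.** *Let $(V,Z)$ be any point of (P1), and let $h=\mathcal H^\dagger(VZ^T)$. For every $k$ there is a real stable system $R$, of order at most $k$ and with no feedthrough, such that*
$$\|G_h-R\|_\infty\lesssim\frac{\|V\|_F^2+\|Z\|_F^2}{k+1}.$$

**Remarks.** The rate is optimal for every $k$. Indeed $E_k\ge\sigma_{k+1}$ always, and $G=z^{k+1}$ has $\sigma_{k+1}=1$ and $\ell=k+1$.

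Theorem 2 implies $\sigma_j\lesssim\ell/j$. The singular values in fact satisfy a stronger bound.

**Theorem 3.** *If $\ell(G)<\infty$, then*
$$\sum_{j\ge1}j\,\sigma_j(G)^2\lesssim\ell(G)^2 .$$
*In particular, a stable system of order $n$ satisfies $\ell(G)\le\nu(G)\lesssim\sqrt{\ln(n+1)}\,\ell(G)$.*

The next result shows that this gap occurs.

**Proposition 1.** *Let $G_J(z)=J^{-1/2}\sum_{j=1}^J4^{-j}z^{4^j}$, which has order $4^J$.*

1. *For $L\ge4^J$, its Markov parameters satisfy $\ell(G_J)\le\Omega_L(h)\le1$ and $\|\mathcal H(h)\|_1=\nu(G_J)\ge\sqrt J/2$.*
2. *There are stable scalar systems $\widetilde G$ of the same order, with Hankel singular values arbitrarily close to those of $G_J$, such that $E_k(\widetilde G)\ge\sqrt J/(2+\pi k)-1$ for all $k$.*

**Remarks.** For fixed $k$, we have $E_k(G_J)\lesssim1/(k+1)$, while $E_k(\widetilde G)\to\infty$ as $J\to\infty$. Hence no error bound that is a continuous function of the Hankel singular values alone can imply Theorem 2. The computation behind Statement 1 also shows that $\sum_jj^{-1}4^{-j}z^{4^j}$ has finite Nyquist length and infinite nuclear norm.

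**Comparison with existing works.** The scalar case of Theorem 2 is due to Pekarskii (1987). Applying it to each entry loses a factor $n_yn_u$. The scalar case of Theorem 3 is also known (Aleksandrov and Peller, 2002; Peller, 2003, Chapter 6).

For matrices, Theorem 0.2 of de la Salle (2009) gives $\|\Gamma_G\|_p\lesssim(p-1)^{-1/2}\ell(G)$ for $1<p\le2$. This already yields the comparison of $\nu$ with $\ell$, but it loses a logarithmic factor on individual singular values. Theorem 3 is the endpoint of that estimate and implies it by Hölder's inequality.

| Result | Norm of the error | Bound at order $k\ge2$ |
|---|---|---|
| Enns (1984), Glover (1984) | $H^\infty$ | $\sum_{j>k}\sigma_j$, unbounded on $\{\ell\le1\}$ |
| Pekarskii (1987), entrywise | $H^\infty$ | $n_yn_u\,\ell/k$ |
| From de la Salle (2009) | Hankel | $\sqrt{\ln k}\;\ell/k$ |
| Theorem 2 | $H^\infty$ | $\ell/k$ |

*Table 1: Error bounds up to absolute constants. The Hankel norm is at most the $H^\infty$ norm.*

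**Proof Strategy.** We rebuild $G$ from $G'=VZ^T$ one scale at a time, from coarse to fine. After each scale we damp the partial sum on both sides, which keeps it bounded. The damping consists mostly of random rank-one terms, together with a weak deterministic term. What it removes is a rational function of controlled order plus a remainder with a quarter of the original length. We then repeat the construction on the remainder.

## 5. Conclusions

The unconstrained Hankel factorization penalizes Nyquist length. This penalty is weaker than the Hankel nuclear norm, yet it guarantees low-order approximation at the optimal rate for any number of channels. The constant in Theorem 2 is not optimized, and we make no claim about running time. Corollary 1 concerns the tapered model, so it describes the fitted Markov parameters directly only on the first half of the horizon.

# APPENDIX

Appendix A proves Theorem 1, Appendix B proves the results of §4, and Appendix C discusses related works. We use four standard results, all valid for complex matrices of any size.

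- **(F1)** If $\ell(G)<\infty$, then $G'=VZ^T$ for matrix functions $V,Z\in H^2$ whose squared Frobenius $H^2$ norms both equal $\ell(G)$ (Sarason, 1967).
- **(F2)** If $\Gamma_F$ is compact, then for each $q$ there is a stable $R$ with $\deg R\le q$ and $\|\Gamma_{F-R}\|=\sigma_{q+1}(F)$. This is the block Adamyan–Arov–Krein theorem (Peller, 2003, Chapter 4).
- **(F3)** For every stable $R$ there is a stable $Q$ with $\deg Q\le\deg R$ and $\|R^*-Q\|_\infty=\sigma_1(R)$ (Glover, 1984). The adjoint is taken pointwise on the boundary.
- **(F4)** For concave nondecreasing $f$ with $f(0)=0$, the map $X\mapsto\sum_jf(s_j(X))$ is subadditive (Rotfel'd's inequality).

**Extra notation.** Put $\mathcal N_\tau(X)=\sum_j\min(s_j(X),\tau)$. For $0<p\le1$, both $\mathcal N_\tau$ and $\|\cdot\|_p^p$ are subadditive by (F4), and $\mathcal N_\tau(X)\le\tau^{1-p}\|X\|_p^p$.

We also need two elementary bounds:
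$$\ell(F)\le\nu(F),\qquad\|F-F(1)\|_\infty\le\pi\ell(F).\tag{1}$$
For the first, factor $\Gamma_F=VZ^T$ with $\|V\|_2^2=\|Z\|_2^2=\nu(F)$. Summing antidiagonals gives $F'(z)=V(z)Z(z)^T$, and Cauchy–Schwarz applies. The second holds because a function with derivative in $H^1$ is continuous on the closed disk and absolutely continuous on the circle.

## A. Proof of Theorem 1

Let $V(z)=\sum_{i=0}^LV_iz^i$ and $Z(z)=\sum_{i=0}^LZ_iz^i$, where $V_i,Z_i$ are the block rows. Then $\mathcal H^\dagger(VZ^T)=h$ is equivalent to $V(z)Z(z)^T=G_h'(z)$.

**Statement 1.** Cauchy–Schwarz gives $\ell(G_h)\le\Omega_L(h)$. By duality,
$$\Omega_L(h)=\max\Big\{\sum_m\langle t_m,w_mh_m\rangle:\ \|\mathcal H(t)\|\le1\Big\}.$$
Fix a feasible $t$. Reversing the block columns of $\mathcal H(t)$ shows that the block Toeplitz matrix with blocks
$$\begin{pmatrix}\delta_{j0}I&t_{L+j}\\ t_{L-j}^T&\delta_{j0}I\end{pmatrix},\qquad|j|\le L,$$
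is positive semidefinite. By the matrix Carathéodory–Toeplitz theorem, these blocks are Fourier coefficients of a positive matrix measure $\mu=(\mu_{ab})_{a,b=1}^2$.

Let $\Phi$ be the Fejér kernel of degree $L$. The kernel $W(\theta)=(1+2\cos((L+1)\theta))\Phi(\theta)$ satisfies $|W|\le3\Phi$, and its Fourier coefficients equal $1$ for $|j|\le L$. So $\psi=W*\mu_{12}$ has coefficients $t_{L+j}$ in this range. For unit vectors $\xi,\eta$, positivity of $\mu$ gives
$$|\xi^*\psi\eta|\le3(\Phi*\xi^*\mu_{11}\xi)^{1/2}(\Phi*\eta^*\mu_{22}\eta)^{1/2}=3.$$
The dual objective is the mean of $\operatorname{tr}(\psi^*z^{-L}G_h')$ over the circle. It is therefore at most $3\ell(G_h)$.

**Statement 2.** Since $G_h'\to G'$ uniformly, Statement 1 gives $\liminf\Omega_L\ge\ell(G)$.

For $\rho>1$ close to $1$, apply (F1) to $G_\rho(z)=G(\rho z)/\rho$ and substitute $z/\rho$ for $z$. This gives $G'=VZ^T$, where both factors have coefficients $O(\rho^{-i})$ and squared norms at most $\ell(G_\rho)$. Keep the first $L+1$ coefficients and set $X=(\operatorname{Re}V_iZ_j^T)_{i,j}$, with the real part taken entrywise. Then $\|X\|_1\le\ell(G_\rho)$.

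The sequence $\mathcal H^\dagger(X)$ agrees with $h$ for $m\le L$ and differs from it by $O(\rho^{-L})$ elsewhere. The $\Omega_L$ norm of this difference tends to zero. Hence $\limsup\Omega_L\le\ell(G_\rho)$, and we let $\rho\downarrow1$.

**Statement 3.** This is the matrix Fejér–Riesz argument. Stack $V(z)$ above $z^LZ(1/z)$ to form $U(z)=\sum_iU_iz^i$. The product $U(z)U(1/z)^T$ determines both $h$ and the penalty.

The Gram matrices of its real factors of degree at most $L$ form a compact set. We can therefore choose a factor minimizing $\sum_ii\|U_i\|_F^2$, with columns that are linearly independent over $\mathbb R$. If there are more than $n_y+n_u$ columns, then $U_0$ has a kernel. After a rotation, some nonzero column is divisible by $z$. Dividing it by $z$ preserves the product and lowers the sum, a contradiction. ∎

## B. Proofs for the order bounds

In §§B.1–B.3 and §B.5 we work in the upper half-plane. A Möbius change of variable preserves orders, sup norms, Hankel singular values and Nyquist length. Subtracting a constant, we assume $G(\infty)=0$. Multiplying the factors in (F1) by the square root of the derivative of the Möbius map gives $V,Z\in H^2$ with
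$$G'=VZ^T,\qquad\int_{\mathbb R}\|V\|_2^2=\int_{\mathbb R}\|Z\|_2^2=\kappa:=2\pi\ell(G).$$

Put $y_n=2^{-n}$ for $n\in\mathbb Z$. For a dyadic interval $I$ with length $y$ and center $x_I$, let $B_I=\bar I\times[y/2,5y/2]$. We write $1$ for identity matrices and $dA$ for area measure.

### B.1 An inequality along chains of intervals

**Lemma B.1.** *Let $V\in H^2$ with $\int\|V\|_2^2=\kappa$. There are matrices $b_I\succeq0$ and $0\preceq d_I\preceq1$ such that*
$$\sum_I\big(\operatorname{tr}b_I^{2/3}+\operatorname{tr}d_I\big)\lesssim\kappa,\tag{2}$$
*and such that $m_I=b_I+d_I$ has the following property. For all nested dyadic intervals $I_{n_0}\supset\dots\supset I_N$ with $|I_n|=y_n$, all points $\zeta_n\in B_{I_n}$ and all vectors $\xi_n$,*
$$\sum_ny_n|V(\zeta_n)^*\xi_n|^2\lesssim|\xi_{n_0}|^2+\sum_{n<N}|\xi_{n+1}-\xi_n|^2+\sum_n\xi_n^*m_{I_n}\xi_n.\tag{3}$$

*Proof.* For $|I|=y$, let $z_I=x_I+iy$ and define
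$$a_I=yV(z_I)V(z_I)^*,\qquad q_I=y\int_{3I\times[y/4,3y]}V'V'^*\,dA.$$
By functional calculus, set
$$c_I=\min(a_I,1),\qquad b_I=(a_I-1)_++(q_I-1)_+,\qquad d_I=\min(q_I,1).$$
Then $m_I=(a_I-1)_++q_I$.

*Proof of (3).* The mean value inequality gives $\sup_{B_I}|\xi^*V'|^2\lesssim y^{-3}\xi^*q_I\xi$. Integrating from $z_I$, we obtain an absolute constant $c$ with
$$\sqrt y\,|V(\zeta)^*\xi|\le|c_I^{1/2}\xi|+c\,|m_I^{1/2}\xi|\qquad(\zeta\in B_I).\tag{4}$$
Put $v_n=|c_{I_n}^{1/2}\xi_n|$. We have $c_{I_{n+1}}\preceq1$, $c_{I_{n+1}}\preceq a_{I_{n+1}}$ and $z_{I_{n+1}}\in B_{I_n}$. So (4) gives
$$v_{n+1}\le|\xi_{n+1}-\xi_n|+|a_{I_{n+1}}^{1/2}\xi_n|\le|\xi_{n+1}-\xi_n|+2^{-1/2}v_n+c\,|m_{I_n}^{1/2}\xi_n|.$$
Take $\ell^2$ norms, absorb the term with factor $2^{-1/2}$, and use $v_{n_0}\le|\xi_{n_0}|$. This bounds $\sum v_n^2$ by a constant times the right side of (3). Another use of (4) proves (3).

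*Proof of (2).* Bounded overlap of the boxes and Plancherel's theorem give
$$\sum_I\operatorname{tr}q_I\lesssim\iint\|V'(\zeta)\|_2^2\operatorname{Im}\zeta\,dA=\kappa/4.$$

Next fix $t>0$ and a scale $y$. On $\mathbb R$, split $V=V^\le+V^>$ according to whether its singular values are at most $ty^{-1/2}$ or larger. The Poisson integral $P[V^\le]$ has norm at most $ty^{-1/2}$. Hence the number of eigenvalues of $a_I$ above $4t^2$ is at most $t^{-1}y^{1/2}P[\|V^>\|_1](z_I)$.

The Poisson kernels at the points $z_I$ with $|I|=y$ sum to $O(1/y)$. The total count over all $I$ is therefore at most a constant times
$$\frac1t\int_{\mathbb R}\sum_js_j(V(x))\sum_{n:\ y_n^{-1/2}<s_j(V(x))/t}y_n^{-1/2}\,dx\lesssim\frac\kappa{t^2}.$$
It follows that
$$\sum_I\operatorname{tr}(a_I-1)_+^{2/3}\lesssim\kappa\int_0^\infty\frac{s^{-1/3}}{1+s}\,ds\lesssim\kappa.$$
Finally, (F4) gives $\operatorname{tr}b_I^{2/3}\le\operatorname{tr}(a_I-1)_+^{2/3}+\operatorname{tr}q_I$. ∎

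### B.2 Summation with random damping

Fix $\delta\in(0,1)$ and integers $n_0<n_1$. Implied constants do not depend on these choices.

Diagonalize $d_I=\sum_j\lambda_{Ij}u_{Ij}u_{Ij}^*$. Let $\theta_{Ij}$ be independent Poisson variables with means $\lambda_{Ij}$, and put $\tilde d_I=\sum_j\theta_{Ij}u_{Ij}u_{Ij}^*$. By (2), almost surely only finitely many $\theta_{Ij}$ are nonzero. Define
$$\phi_I(z)=\frac1{1+((z-x_I)/|I|)^2},\qquad K_n(z)=\sum_{|I|=y_n}\phi_I(z)\,(b_I+\tilde d_I+\delta d_I).$$
For $|I|=y_n$ and $|\operatorname{Im}z|<y_n$ we have $\operatorname{Re}\phi_I>0$. So $K_n+K_n^*\succeq0$ there, and $\|(1+K_n)^{-1}\|\le1$. On the strip $S_n=\{|\operatorname{Im}z|\le y_n/2\}$, writing $s=(\operatorname{Re}z-x_I)/y_n$, we have
$$|\phi_I(z)|\le\big(\tfrac34+s^2\big)^{-1},\qquad\operatorname{Re}\phi_I(z)\ge\tfrac13\ \text{ if }\operatorname{Re}z\in I.\tag{5}$$

Hats denote the same objects built from $Z$. Let
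$$\Delta_n(z)=G(z+iy_n)-G(z+2iy_n)=-i\int_{y_n}^{2y_n}(VZ^T)(z+iy)\,dy.$$
Starting from $r_{n_0-1}=0$, define for $n_0\le n\le n_1$
$$r_n=(1+K_n)^{-1}(r_{n-1}+\Delta_n)(1+\hat K_n^T)^{-1}.\tag{6}$$
Each $r_n$ is analytic for $|\operatorname{Im}z|<y_n$.

**Lemma B.2.** *For $n_0\le N\le n_1$, $z\in S_N$ and deterministic unit vectors $\xi,\eta$,*
$$\|r_N(z)\|\lesssim\delta^{-1},\qquad\mathbb E|r_N(z)^*\xi|+\mathbb E|r_N(z)\bar\eta|\lesssim\delta^{-1/2}.$$

*Proof.* Set $\xi_{N+1}=\xi$ and $\xi_n=(1+K_n(z)^*)^{-1}\xi_{n+1}$. Define $\eta_n$ in the same way from $\hat K_n$. Unrolling (6) gives $\xi^*r_N\bar\eta=\sum_n\xi_n^*\Delta_n\bar\eta_n$. By Cauchy–Schwarz,
$$|\xi^*r_N\bar\eta|^2\le\mathcal A(\xi)\hat{\mathcal A}(\eta),\qquad\mathcal A(\xi):=\sum_{n=n_0}^N\int_{y_n}^{2y_n}|V(z+iy)^*\xi_n|^2dy.\tag{7}$$

Let $I_n$ be the dyadic interval of length $y_n$ containing $\operatorname{Re}z$. Since $\xi_{n+1}-\xi_n=K_n^*\xi_n$,
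$$|\xi_{n+1}|^2-|\xi_n|^2=|\xi_{n+1}-\xi_n|^2+\xi_n^*(K_n+K_n^*)\xi_n.$$
Summing and using (5), we get
$$|\xi_{n_0}|^2+\sum_n|\xi_{n+1}-\xi_n|^2+\frac23\sum_n\xi_n^*(b_{I_n}+\tilde d_{I_n}+\delta d_{I_n})\xi_n\le1.\tag{8}$$
For $t\in[1,2]$, the points $z+ity_n$ lie in $B_{I_n}$. Apply (3) to them and integrate in $t$. With (8), this yields
$$\mathcal A(\xi)\lesssim1+\sum_n\xi_n^*d_{I_n}\xi_n\lesssim\delta^{-1}.\tag{9}$$
The same holds for $\hat{\mathcal A}$, so (7) proves the first claim.

For the second, fix $n,j$ and write $\theta,\lambda,u$ for $\theta_{I_nj},\lambda_{I_nj},u_{I_nj}$. Increasing $\theta$ by one leaves $\xi_{n+1}$ unchanged. It replaces $\xi_n$ by a vector $\xi_n^+$ satisfying
$$\xi_n=\xi_n^++\overline{\phi_{I_n}(z)}\,(1+K_n^*)^{-1}u\,u^*\xi_n^+ .$$
Hence $|u^*\xi_n|\le3|u^*\xi_n^+|$. The Poisson identity $\lambda\,\mathbb Ef(\theta+1)=\mathbb E[\theta f(\theta)]$ now gives
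$$\lambda\,\mathbb E|u^*\xi_n|^2\le9\,\mathbb E\big[\theta|u^*\xi_n|^2\big].$$
Sum over $n,j$ and use (8). We obtain $\mathbb E\sum_n\xi_n^*d_{I_n}\xi_n\lesssim1$, and hence $\mathbb E\mathcal A(\xi)\lesssim1$ by the first inequality in (9).

Taking the supremum over $\eta$ in (7) gives $|r_N^*\xi|^2\lesssim\delta^{-1}\mathcal A(\xi)$. This proves the bound for $\xi$, and the argument for $\eta$ is symmetric. ∎

### B.3 One reduction step

**Lemma B.3.** *There is an absolute constant $M$ such that every $G$ with $\ell(G)<\infty$ has a boundary decomposition*
$$G=e+R_1+R_2^*+G_1+G_2^*.$$
*Here $R_1,R_2$ are stable, $G_1,G_2$ are analytic, and*
$$\|e\|_\infty\le M,\qquad\deg R_1+\deg R_2\le M\ell(G),\qquad\ell(G_1)+\ell(G_2)\le\ell(G)/4.$$

*Proof.* **Step 1: the part removed by damping.** Put
$$F_n=(1+K_n)r_n(1+\hat K_n^T)-r_n=\Delta_n+r_{n-1}-r_n.$$
The sum $\sum_n\Delta_n(x)$ equals $G(x+iy_{n_1})-G(x+2iy_{n_0})$. Since $G$ is continuous up to the boundary and vanishes at infinity, we can choose $n_0,n_1$ so that this sum is within $1$ of $G$ on $\mathbb R$. By Lemma B.2,
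$$G=e+\sum_nF_n,\qquad\|e\|_\infty\le1+\|r_{n_1}\|_\infty\lesssim\delta^{-1}.$$

Each $F_n$ is analytic near $S_n$, tends to zero at infinity in $S_n$, and is integrable on both boundary lines. Cauchy's formula splits it as $F_n^++F_n^-$, where
$$F_n^+(z)=\frac1{2\pi i}\int_{\Lambda_n}\frac{F_n(w)}{w-z}\,dw,\qquad\Lambda_n=\mathbb R-iy_n/2,$$
and $F_n^-$ comes from the upper line. Both $F_n^+$ and $(F_n^-)^*$ extend analytically to the upper half-plane and are continuous up to its boundary, including infinity. We estimate $F_n^+$. The other part is handled in the same way.

The Hankel singular values of $F_n^+$ are those of its commutator with the Riesz projection. Up to a constant, this commutator has kernel
$$\frac{F_n^+(x)-F_n^+(x')}{x-x'}=\frac1{2\pi i}\int_{\Lambda_n}\frac{F_n(w)\,dw}{(w-x)(w-x')}.$$
It is therefore a constant multiple of $\mathcal CF_n\mathcal C^T$, where $F_n$ acts by multiplication and
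$$(\mathcal Cg)(x)=\int_{\Lambda_n}\frac{g(w)}{w-x}\,dw.$$
The map $\mathcal C:L^2(\Lambda_n)\to L^2(\mathbb R)$ is a Fourier multiplier of norm at most $2\pi$.

**Step 2: two estimates.** For any integrable matrix function $H$ and any $I$ of length $y_n$,
$$\|\mathcal CH\mathcal C^T\|_1\lesssim\frac1{y_n}\int_{\Lambda_n}\|H\|_1,\qquad\|\mathcal C\phi_I\|_{2/3}\lesssim1.\tag{10}$$
The first bound holds because $\int_{\mathbb R}|w-x|^{-2}dx=2\pi/y_n$.

For the second, rescale to $y_n=1$ and cut $\Lambda_n$ into segments $J$ of length $1/2$. Expand $(w-x)^{-1}$ in $w$ about the center of $J$. This writes $\mathcal C1_J$ as a series of rank-one operators whose $m$th term has norm $O(2^{-m})$. By (F4) and (5),
$$\|\mathcal C\phi_I\|_{2/3}^{2/3}\lesssim\sum_J\sup_J|\phi_I|^{2/3}\lesssim1.$$

**Step 3: the removed part is nearly of low order.** Write $1+K_n=X+T$, where
$$X=\sum_{|I|=y_n}\phi_I(b_I+\tilde d_I),\qquad T=1+\delta Y,\qquad Y=\sum_{|I|=y_n}\phi_Id_I.$$
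By (5) and $\|d_I\|\le1$, we have $\|T\|\lesssim1$ on $S_n$. Expanding $F_n$ gives
$$F_n=Xr_n\hat X^T+\big(Xr_n\hat T^T+Tr_n\hat X^T\big)+\delta\big(Yr_n\hat T^T+r_n\hat Y^T\big).\tag{11}$$

Since $\mathcal CX=\sum_I(\mathcal C\phi_I)\otimes(b_I+\tilde d_I)$, (10) and (F4) give
$$\|\mathcal CX\|_{2/3}^{2/3}\lesssim\beta_n:=\sum_{|I|=y_n}\Big(\operatorname{tr}b_I^{2/3}+\sum_j\theta_{Ij}\Big).$$
By (2), $\mathbb E\sum_n(\beta_n+\hat\beta_n)\lesssim\kappa$. We now bound the contribution of each group in (11) to $\mathcal N_\tau(\mathcal CF_n\mathcal C^T)$, using Lemma B.2.

- For the first group, Hölder's inequality with $p=1/3$ gives $O\big(\tau^{2/3}\delta^{-1/3}(\beta_n\hat\beta_n)^{1/2}\big)$.
- For the second, the choice $p=2/3$ gives $O\big(\tau^{1/3}\delta^{-2/3}(\beta_n+\hat\beta_n)\big)$.
- For the third, we use the pointwise bound
$$\|Yr_n\hat T^T+r_n\hat Y^T\|_1\lesssim\sum_{I,j}|\phi_I|\big(\lambda_{Ij}|r_n^*u_{Ij}|+\hat\lambda_{Ij}|r_n\overline{\hat u_{Ij}}|\big).$$
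Since $\int_{\Lambda_n}|\phi_I|\lesssim y_n$, the first estimate in (10) bounds the expected contribution by $O\big(\delta^{1/2}\sum_{|I|=y_n}\operatorname{tr}(d_I+\hat d_I)\big)$.

Set $\tau=\delta^4$, $H_1=\sum_nF_n^+$ and $H_2=\sum_n(F_n^-)^*$. Summing over $n$, we obtain
$$\mathbb E\big[\mathcal N_\tau(\Gamma_{H_1})+\mathcal N_\tau(\Gamma_{H_2})\big]\lesssim\delta^{1/2}\kappa.$$
Fix $\delta$ as an absolute constant small enough that the left side is at most $\ell(G)/8$. Then fix an outcome for which the bracket is at most $\ell(G)/8$.

**Step 4: extracting the rational part.** For $i=1,2$, let $q$ be the number of singular values of $\Gamma_{H_i}$ above $\tau$. Then
$$\mathcal N_\tau(\Gamma_{H_i})=q\tau+\sum_{j>q}\sigma_j(H_i).$$
Take $R_i$ of order at most $q$ from (F2), and put $G_i=H_i-R_i$. All Hankel singular values of $G_i$ are at most $\tau$. Also $\sigma_{j+q}(G_i)\le\sigma_j(H_i)$, because $\Gamma_{R_i}$ has rank at most $q$. By (1),
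$$\ell(G_i)\le\nu(G_i)\le2q\tau+\sum_{j>q}\sigma_j(H_i)\le2\mathcal N_\tau(\Gamma_{H_i}).$$
Thus $\ell(G_1)+\ell(G_2)\le\ell(G)/4$ and $\deg R_1+\deg R_2\le\ell(G)/(8\tau)$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Return to the disk, assume $\ell=\ell(G)>0$, and fix $\varepsilon>0$. We apply Lemma B.3 repeatedly.

At stage $j\ge0$, the remainder has the form $U_1+U_2^*$, with $U_1,U_2$ analytic and $\ell(U_1)+\ell(U_2)\le4^{-j}\ell$. Apply the lemma to each $2^jU_i/\varepsilon$ and scale back. This contributes an error of at most $2M\varepsilon2^{-j}$ and rational terms of total order at most $M2^{-j}\ell/\varepsilon$. The new remainder has the form required at stage $j+1$.

By (1), after finitely many stages the remainder is within $M\varepsilon$ of a constant. Collecting terms gives stable $R_1,R_2$ with
$$\|G-R_1-R_2^*\|_\infty\le5M\varepsilon,\qquad\deg R_1+\deg R_2\le2M\ell/\varepsilon.$$
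The function $R_2-(G-R_1)^*$ is a symbol of $\Gamma_{R_2}$, so $\sigma_1(R_2)\le5M\varepsilon$. Let $Q$ be given by (F3) for $R_2$. Then $R=R_1+Q$ is stable, has order at most $2M\ell/\varepsilon$, and satisfies $\|G-R\|_\infty\le10M\varepsilon$.

If $G$ is real, replace $R$ by $\frac12(R(z)+\overline{R(\bar z)})$. This does not increase the error and at most doubles the order. With $\varepsilon=5M\ell/(k+1)$, the order is less than $k+1$ and the error is at most $50M^2\ell/(k+1)$. This proves Theorem 2.

For Corollary 1, apply Theorem 2 to $G_h$ and use Statement 1 of Theorem 1. Since $G_h(0)=0$, replacing $R$ by $R-R(0)$ at most doubles the error. ∎

### B.5 Proof of Theorem 3

In the half-plane, the $\sigma_j(G)$ are the singular values of the form $\int_{\mathbb R}f^*G\bar g\,dx$ on vector functions $f,g\in H^2$. Write $y=\operatorname{Im}\zeta$. For the dense set of $f,g$ with smooth Fourier transforms compactly supported in $(0,\infty)$, Plancherel's theorem gives
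$$\int_{\mathbb R}f^*G\bar g\,dx=-4\iint f^*\big(V'Z^T+VZ'^T\big)\bar g\;y\,dA.$$
Define maps from $H^2$ to $L^2(dA)$ by $A_Vf=yV'^*f$ and $M_Vf=V^*f$. The singular value inequalities for sums and products yield
$$\sigma_{4j-3}(G)\le4s_j(A_V)s_j(M_Z)+4s_j(M_V)s_j(A_Z).\tag{12}$$
The reproducing kernel of $H^2$ has diagonal $1/(4\pi y)$, so $\|A_V\|_2^2=\kappa/(16\pi)$.

To bound $M_V$, apply (3) with $\zeta_n=x+ity_n$ and $\xi_n=f(\zeta_n)$. Integrate over $x\in\mathbb R$ and $t\in[1,2]$. By Plancherel's theorem, each of the first two terms on the right contributes at most $\|f\|^2$. Letting the range of scales exhaust $\mathbb Z$, we obtain
$$M_V^*M_V\preceq c\,(1+\mathcal T),\qquad\mathcal T=\sum_I\rho_I\otimes m_I,$$
for an absolute constant $c$. Here $\rho_I$ is the operator on scalar $H^2$ with quadratic form $|I|^{-1}\int_{I\times[|I|,2|I|]}|f|^2dA$.

The $\rho_I$ are unitarily equivalent to one another. Taylor expansion about the center of the box shows that their eigenvalues decay geometrically. By (F4) and (2),
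$$\mathcal N_1(\mathcal T)\le\sum_I\big(\|\rho_I\otimes b_I\|_{2/3}^{2/3}+\|\rho_I\otimes d_I\|_1\big)\lesssim\kappa.$$
So $M_V$ has $O(\kappa)$ singular values above $\sqrt{2c}$. Applying this to all scalar multiples of $V$ gives $s_j(M_V)\lesssim\sqrt{\kappa/j}$. The same bounds hold for $Z$, and (12) yields
$$\sum_jj\sigma_j^2\lesssim\kappa\big(\|A_V\|_2^2+\|A_Z\|_2^2\big)\lesssim\kappa^2.$$
The claim for order $n$ follows from (1) and Cauchy–Schwarz. ∎

### B.6 Proof of Proposition 1

**Statement 1.** Here $G_h=G_J$. The factors $V=G_J'$ and $Z=1$ both have norm one, so $\ell(G_J)\le\Omega_L(h)\le1$.

Consider the Hankel entries at positions $(i,4^j-1-i)$, for $4^{j-1}\le i<3\cdot4^{j-1}$ and $1\le j\le J$. They lie in distinct rows and columns, and their sum is $\sqrt J/2$. This sum is a lower bound for the nuclear norm.

**Statement 2.** Let $\sigma_j=\sigma_j(G_J)$, so that $\sigma_1\le\|G_J\|_\infty\le1/3$. With $p_j=1-\gamma^j$, define
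$$\widetilde G(z)=\sum_{j=1}^{4^J}\sigma_j\frac{(1-p_j^2)z}{1-p_jz}.$$
Then $\Gamma_{\widetilde G}=\sum_j\sigma_jv_jv_j^T$, where $v_j=\sqrt{1-p_j^2}\,(p_j^i)_{i\ge0}$. The Gram matrix of these vectors tends to the identity as $\gamma\downarrow0$. Hence the Hankel singular values of $\widetilde G$ converge to the $\sigma_j$, and $\sigma_1(\widetilde G)\le1$ for small $\gamma$. Also
$$\widetilde G(1)-\widetilde G(-1)=2\sum_j\sigma_j\ge\sqrt J.$$

Let $R$ be stable of order at most $k$, and put $E=\|\widetilde G-R\|_\infty$. Then $\nu(R)\le k(1+E)$. By (1),
$$\sqrt J\le2E+|R(1)-R(-1)|\le2E+\pi k(1+E).$$
Solving for $E$ proves the claim. ∎

## C. Related works

**Structured factorization.** Factorized methods often enforce Hankel structure through an additional penalty, as in Ishteva et al. (2013). Theorem 1 describes what happens without one. Its ingredients are classical. Bounded symbols for finite Toeplitz matrices, with a constant independent of their size, go back to Bakonyi and Timotin (2001).

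**Nyquist geometry.** Hanzon (1992) identified the area enclosed by a scalar Nyquist plot with $\pi\sum_j\sigma_j^2$. Spijker (1991) proved that scalar rational functions satisfy $\ell(R)\le\deg R\cdot\|R\|_\infty$. Theorem 2 is the approximation result in the converse direction.

**Sources of the techniques.** The splitting at a scale-dependent level in Lemma B.1 follows Cwikel (1977). The Poisson identity in Lemma B.2 is the basis of the method of Chen (1975). The passage from approximation on the circle to stable approximation in §B.4 is the matrix form of a comparison due to Pekarskii (1987, 2006). To our knowledge, the chain inequality (3) and the randomly damped recursion (6), which remove the dependence on dimension, are new.
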